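# Sharp Network Size and Blow-up in Least Gradient Imaging of Hölder Conductivities on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conductivity can be imaged from the magnitude of one current density by minimizing a weighted least gradient loss over neural networks. We study the unsmoothed loss with exact data, on the unit cube in $\mathbb R^d$ with a linear boundary voltage. We use tanh networks with $N$ parameters bounded by $N^\kappa$, where the depth and $\kappa$ are fixed and sufficiently large. Take a $C^s$ conductivity, $s\notin\mathbb N$, that equals one outside the cube and whose potential has a positive derivative in the direction of the applied voltage. For almost every realization of an explicit small random perturbation of it, the least excess loss is $N^{-2s/(d-1+\min(s,1))}$ up to logarithms. If $s>1$, this rate is compatible with uniform recovery of the conductivity. If $s<1$, it is not: the global minimizers converge to the potential, but the conductivities computed from them tend to infinity in measure. For each $p<2$ we also construct an example with a $W^{2,p}$ potential in which this blow-up occurs outside a set of arbitrarily small measure.

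## 1 Introduction

Current density impedance imaging (CDII) uses interior data from magnetic resonance measurements to determine the conductivity of a body. The conductivity $\sigma$ and the potential $u$ satisfy
$$
\nabla\cdot(\sigma\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.1}
$$
and the datum is $a=\sigma|\nabla u|$. Nachman, Tamasan and Timonov [14] showed that $u$ solves a least gradient problem with weight $a$. Conditional stability was proved by Montalto and Stefanov [13] and by Lopez and Moradifam [11]. Their estimates compare two solutions of (1.1), so they do not apply to general trial functions.

Jin, Li and Lu [7] proposed to minimize
$$
\mathcal L(v)=\int_\Omega a|\nabla v|\,dx+\gamma\int_{\partial\Omega}a|v-g|\,dS,\qquad\gamma>1, \tag{1.2}
$$
over neural networks, and to return $\sigma[v]=a/|\nabla v|\in(0,\infty]$. For $u\in W^{2,1}(\Omega)$ they bounded the generalization error $\mathcal E(v)=\mathcal L(v)-\mathcal L(u)$ by essentially $N^{-1/d}$, where $N$ is the number of parameters. Their analysis gives no lower bound and no estimate of $\sigma[v]-\sigma$. They attribute the limited accuracy of their experiments to imperfect optimization.

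In this work we ask what perfect optimization would achieve. We take $\Omega=(0,1)^d$, $d\ge2$, and $g=x_d$, which for $d=2$ is the setting of the experiments in [7]. The networks are those of Section 2.2. We prove three results.

1. For the random $C^s$ conductivities in (3.4), almost surely, the least value of $\mathcal E$ is $N^{-\alpha}$ up to logarithms, where
$$\alpha=\frac{2s}{d-1+\min(s,1)}.$$
For $s<1$ this exceeds the exponent $2s/d$ obtained by approximating $\nabla u$.
2. For the same conductivities with $s<1$, every sequence of networks that beats $N^{-2s/d}$ by a power of $N$ has $\sigma[v_N]\to\infty$ in measure. This includes all global minimizers. For $s>1$, some rate-optimal networks recover $\sigma$ uniformly (Theorem 3.1).
3. Blow-up on all but a small part of $\Omega$ also occurs for conductivities arbitrarily close to one with $u\in W^{2,p}(\Omega)$, for any $p<2$ (Theorem 4.1). Thus the regularity hypotheses of [7] do not imply convergence of the conductivity.

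The loss sees only the direction of $\nabla v$, weighted by $|\nabla v|$. A network can therefore gather its level sets into thin sheets and spend its parameters on those sheets alone. For $s<1$ the saving exceeds the cost, and the minimizer is forced to be almost flat on most of the domain.

Several works study related questions. Lu et al. [12] proved minimax bounds for neural solvers of linear elliptic equations, whose energy controls the gradient. Duan et al. [2] bounded the risk of a different, residual-based method for CDII. Langer [9] showed that neural variational losses can have degenerate minimizers because they use finitely many samples. The degeneracy found here occurs with exact integration and comes from the limit on the number of parameters.

Our construction adapts the self-similar branching of Kohn and Müller [8]. Counting networks to obtain lower bounds is a standard idea; see, e.g., [1]. Here it must be applied to an error whose weight is chosen by the network itself.

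Section 2 fixes the setting. Section 3 proves the upper and lower bounds, and Section 4 gives the $W^{2,p}$ example and discusses the scope of the results.

## 2 Reconstruction algorithm

Write $x=(x',x_d)$ and $\Omega'=(0,1)^{d-1}$. Let $\mathcal Q_j$ be the set of closed dyadic cubes in $\overline\Omega$ of side $2^{-j}$, and let $z_Q$ be the center of $Q$. The constants $c,C>0$ do not depend on $N$, on the scales, or on the trial function.

### 2.1 Variational formulation

Fix a noninteger $s>0$, and put $s_0=\min(s,1)$ and $\varsigma=s_0/2$. Let $\sigma\in C^s(\mathbb R^d)$ be positive and equal to one outside $\Omega$. Then $w=u-x_d\in H_0^1(\Omega)$ solves $\nabla\cdot(\sigma\nabla w)=-\nabla\cdot F$ with $F=(\sigma-1)e_d$.

Reflect across the faces of $\Omega$, extending $\sigma$ evenly, $w$ oddly, and $F$ in the same way as $\nabla w$. The extended coefficients are $C^s$. By the interior Schauder estimates [3, Chapters 6 and 8], $w$ becomes a $2$-periodic $C^{1+s}$ function that is odd in each variable. The same argument, applied to a difference of solutions, gives
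$$
\|u_\sigma-u_{\tilde\sigma}\|_{C^1(\overline\Omega)}\le C\|\sigma-\tilde\sigma\|_{C^\varsigma}, \tag{2.1}
$$
where $C$ depends on the $C^s$ norms and positive lower bounds of the conductivities.

**Definition 2.1.** The set $\mathcal A^s$ consists of the conductivities above for which $\partial_du>0$ on $\overline\Omega$.

This set contains $\sigma\equiv1$ and is relatively open by (2.1). For $\sigma\in\mathcal A^s$, the datum $a$ is continuous and positive on $\overline\Omega$. Put $\nu=\nabla u/|\nabla u|$ and $\nu_v=\nabla v/|\nabla v|$, with $\nu_v=e_d$ where $\nabla v=0$, and define
$$
\mathcal D(v)=\int_\Omega a\,(|\nabla v|-\nu\cdot\nabla v)\,dx=\frac12\int_\Omega a|\nabla v|\,|\nu_v-\nu|^2dx .
$$
Since $2|q||\nabla u|\le|q|^2+|\nabla u|^2$, we have
$$
|q|-\nu\cdot q\le C|q-\nabla u|^2\qquad(q\in\mathbb R^d). \tag{2.2}
$$
The next lemma uses the calibration argument of [14] and the integration along level sets of [11].

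**Lemma 2.1.** *Let $\sigma\in\mathcal A^s$ and $v\in C^1(\overline\Omega)$. Then*
$$\mathcal E(v)\ge\mathcal D(v)+(\gamma-1)\int_{\partial\Omega}a|v-g|\,dS,$$
*with $\mathcal E(v)=\mathcal D(v)$ if $v=g$ on $\partial\Omega$. If $\mathcal E(v)\le1$, then $\|v-u\|_{L^1(\Omega)}\le C\mathcal E(v)^{1/2}$.*

*Proof.* The field $a\nu=\sigma\nabla u$ is divergence free. With $n$ the outer normal, this gives
$$
\mathcal E(v)=\mathcal D(v)+\int_{\partial\Omega}a\big[(\nu\cdot n)(v-g)+\gamma|v-g|\big]dS,
$$
which proves the first two claims.

The map $x\mapsto(x',u(x))$ is a $C^1$ diffeomorphism of $\overline\Omega$ that fixes $\partial\Omega$. Its inverse $X$ satisfies $\partial_1X\perp\nu\circ X$. Hence
$$|\partial_1((v-u)\circ X)|\le C\,(|\nabla v||\nu_v-\nu|)\circ X.$$
Integrating from the face $x_1=0$ and using the Cauchy–Schwarz inequality gives
$$
\|v-u\|_{L^1(\Omega)}\le C\|v-g\|_{L^1(\partial\Omega)}+C\mathcal L(v)^{1/2}\mathcal D(v)^{1/2}\le C\mathcal E(v)^{1/2}.\qquad\square
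$$

### 2.2 Discretization via neural networks

Let $\mathcal N_N$ be the set of fully connected tanh networks of depth at most $L$ with at most $N$ parameters, each bounded by $N^\kappa$. **Throughout, $L$ and $\kappa$ are fixed and sufficiently large in terms of $d$ and $s$.** We call a sequence $v_N\in\mathcal N_N$ *well trained* if, for all large $N$,
$$
\mathcal L(v_N)\le\min_{\mathcal N_N}\mathcal L+N^{-2}.
$$

**Lemma 2.2.** *There is a set $\mathcal N_N^0\subset\mathcal N_N$ with $\log\#\mathcal N_N^0\le CN\log N$ that is $N^{-2-2s}$-dense in $\mathcal N_N$ for the $C^1(\overline\Omega)$ norm.*

*Proof.* By induction over the layers, the derivatives of $v$ and $\nabla v$ with respect to the parameters are bounded by $N^C$; cf. [7, Section 3.2]. For each of the at most $N^L$ architectures, round the parameters to a grid of mesh $N^{-C'}$ with $C'$ large. $\square$

For the constructions we use *quadratic networks*, meaning networks with activation $t_+^2$. They represent the identity, squares and products exactly, as in [10]. Hence every tensor product B-spline of degree at least two is a quadratic network of fixed size. All quadratic networks below have depth at most $C$ and parameters at most $N^C$ for large $N$, where $C=C(d,s)$.

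**Lemma 2.3.** *There is $c>0$ such that, for large $N$, every such quadratic network of width at most $c\sqrt N$ is within $N^{-2-2s}$ of $\mathcal N_N$ in $C^1(\overline\Omega)$.*

*Proof.* The function $t^2(1+\tanh\lambda t)/2$ differs from $t_+^2$ by $O(1/\lambda)$ in $C^1(\mathbb R)$. As in [4], the functions $t$ and $t^2$ are approximated by
$$
\frac{\tanh\epsilon t}{\epsilon}\quad\text{and}\quad\frac{\tanh(1+\epsilon t)+\tanh(1-\epsilon t)-2\tanh1}{\epsilon^2\tanh''(1)},
$$
and products follow by polarization. Thus a tanh network of fixed size, with parameters polynomial in $T/\eta$, approximates $t_+^2$ within $\eta$ in $C^1[-T,T]$.

Substitute this network for every neuron. All intermediate values and gradients are polynomially bounded in $N$, and the derivative of $t_+^2$ is Lipschitz. Errors are therefore amplified by at most a fixed power of $N$, so it suffices to take $T$ and $1/\eta$ to be large powers of $N$. Width and depth grow by constant factors. The number of parameters is then at most $N$ if $c$ is small. $\square$

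The next lemma stores $P$ numbers in a matrix of side $\sqrt P$. This idea is familiar from memorization results such as [16].

**Lemma 2.4.** *Let $B:\mathbb R^n\to\mathbb R$ be a fixed compactly supported quadratic network. Let $I\subset\mathbb Z^n\cap[-T,T]^n$ have $P$ elements, and let $|c_i|\le T$. Then $\sum_{i\in I}c_iB(y-i)$ is a quadratic network of bounded depth and width $O(\sqrt P)$, with parameters polynomial in $T$.*

*Proof.* Let $\operatorname{supp}B\subset[-\varrho,\varrho]^n$ with $\varrho\in\mathbb N$. By splitting into residue classes, we may assume $I\subset8\varrho\mathbb Z^n$. Order $8\varrho\mathbb Z^n\cap[-T,T]^n$ lexicographically. Cut it into at most $P_0=\lceil\sqrt P\rceil$ intervals, each containing at most $P_0$ points of $I$. Each interval is a disjoint union of at most $2n-1$ lattice boxes. The convex hulls $R_b$ of these $O(P_0)$ boxes are $8\varrho$-separated in the maximum norm.

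Products of $C^1$ piecewise quadratic steps give networks $\chi_b,\tilde\chi_b$ of fixed size with the following properties. The function $\chi_b$ equals one within distance $\varrho$ of $R_b$ and vanishes beyond distance $2\varrho$. The function $\tilde\chi_b$ equals one within distance $2\varrho$ and vanishes beyond distance $3\varrho$.

List $I\cap R_b$ as $i_{bl}$, $l\le P_0$, with coefficients $c_{bl}$, padding with zero coefficients. The required sum equals
$$
\sum_{l=1}^{P_0}\Big(\sum_bc_{bl}\chi_b(y)\Big)\,B\Big(y-\sum_bi_{bl}\tilde\chi_b(y)\Big),
$$
which is a network of width $O(P_0)$. $\square$

## 3 Convergence analysis

We first construct networks with small loss. We then show that their rate is optimal up to logarithms, and that for $s<1$ it can be reached only by networks that are almost flat on most of $\Omega$.

### 3.1 Approximation error

The basic object is a staircase with $K$ steps, which split repeatedly on approaching the lateral boundary.

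**Lemma 3.1.** *Let $0\le k<M$ be integers, $K=2^k$ and $h=2^{-M}$. There is a quadratic network $\Psi(x',t)$ of width $O(Mh^{-1/2})$ with the following properties on $\overline\Omega$.*

(i) *$\Psi(x',t)=t$ on $\partial\Omega$.*

(ii) *$\partial_t\Psi\ge0$ and $|\nabla_{x'}\Psi|\le CK^{-1}\partial_t\Psi$.*

(iii) *For $0\le j\le M$, the set $Z=\{\partial_t\Psi\ne0\}\cup\partial\Omega$ meets at most $CMK2^{j(d-1)}$ cubes of $\mathcal Q_j$.*

*Proof.* For $k\le m\le M$, define $S_m$ by $S_m(0)=0$ and
$$
S_m'(t)=\frac{2^{-m}}h\sum_{i\in\mathbb Z}\Big(1-\frac{|t-(i+\frac12)2^{-m}|}h\Big)_+ .
$$
Then $S_m$ is odd, $S_m(t+1)=S_m(t)+1$, and $S_M(t)=t$. Put
$$
S_m^\lambda(t)=\tfrac12\big[S_m(t-\lambda2^{-m-2})+S_m(t+\lambda2^{-m-2})\big].
$$
Clearly $S_m^0=S_m$. Comparing derivatives and values at zero gives $S_m^1=S_{m+1}$.

Let $\chi$ be a $C^1$ piecewise quadratic step that equals zero on $(-\infty,\frac14]$ and one on $[\frac12,\infty)$. Define
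$$
\lambda_m(x')=1-\prod_{i<d}\chi(2^{m-k}x_i)\,\chi(2^{m-k}(1-x_i)),\qquad
\Psi=S_k+\sum_{m=k}^{M-1}\big(S_m^{\lambda_m(x')}-S_m\big).
$$
On the zone
$$A_m=\{2^{k-m-2}\le\operatorname{dist}(x',\partial\Omega')\le2^{k-m-1}\},$$
we have $\lambda_l=1$ for $l<m$ and $\lambda_l=0$ for $l>m$. There the sum telescopes to $\Psi=S_m^{\lambda_m(x')}$. On the remaining boundary strip, $\Psi=S_M=t$. Since also $S_m^\lambda(0)=0$ and $S_m^\lambda(1)=1$, (i) follows.

On $A_m$ we have
$$|\nabla_{x'}\Psi|\le2^{-m-2}|\nabla\lambda_m|\,\partial_t\Psi\le CK^{-1}\partial_t\Psi,$$
which is (ii).

Claim (iii) is trivial for $j\le k$, so let $j>k$. For $m\le j$, the zone $A_m$ meets at most $C2^{k-m}2^{j(d-1)}$ dyadic cubes of side $2^{-j}$ in $\mathbb R^{d-1}$. Above $A_m$, the set $\{\partial_t\Psi\neq0\}$ lies within distance $h$ of $O(2^m)$ graphs with bounded Lipschitz constants. Each such zone thus contributes $O(K2^{j(d-1)})$ cubes. The other zones, the boundary strip and $\partial\Omega$ lie within distance $K2^{-j}$ of $\partial\Omega$. Together they contribute the same amount.

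Finally, on $[-1,2]$ each $S_m$ is a combination of $O(1/h)$ quadratic B-splines with bounded coefficients. Lemma 2.4 gives the width. $\square$

**Lemma 3.2.** *Let $\sigma\in\mathcal A^s$. Let $U\in C^1(\overline\Omega)$ satisfy $U=g$ on $\partial\Omega$ and $\partial_dU\ge c_1>0$. Put $v(x)=\Psi(x',U(x))$ and $\omega(x)=\partial_t\Psi(x',U(x))$. Then $\int_\Omega\omega\le1/c_1$ and*
$$
\mathcal E(v)\le \frac{C}{c_1K^2}+C\int_\Omega\omega\,|\nabla U-\nabla u|^2dx. \tag{3.1}
$$

*Proof.* By Lemma 3.1(i), $v=g$ on $\partial\Omega$ and $\int_0^1\omega\,\partial_dU\,dx_d=1$. By Lemma 3.1(ii), $\nabla v=\omega(\nabla U+b)$ with $|b|\le C/K$. Apply Lemma 2.1 and (2.2) with $q=\nabla U+b$. $\square$

Thus $U$ needs to approximate $u$ accurately only where $\omega\ne0$.

**Proposition 3.1.** *Let $\sigma\in\mathcal A^s$ and let $N$ be large.*

(i) *Some $v\in\mathcal N_N$ satisfies $\|v-u\|_{C^1(\overline\Omega)}\le CN^{-s/d}$ and $\mathcal E(v)\le CN^{-2s/d}$.*

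(ii) *If $s<1$, then $\min_{\mathcal N_N}\mathcal E\le C(N/\log N)^{-2s/(d-1+s)}$.*

*Proof.* We use tensor product splines of degree $\lceil s\rceil+1$ with knots in $2^{-j}\mathbb Z^d$. Standard quasi-interpolation gives $2$-periodic splines $w_j$ with
$$
\|w-w_j\|_\infty+2^{-j}\|\nabla(w-w_j)\|_\infty\le C2^{-j(1+s)}. \tag{3.2}
$$
Taking the odd part in each variable preserves (3.2) and makes $w_j=0$ on $\partial\Omega$. Set $w_{-1}=0$. The spline spaces are nested and the B-spline basis is stable in $L^\infty$, so
$$
w_j-w_{j-1}=\sum_ic_{ji}B(2^jx-i),\qquad|c_{ji}|\le C2^{-j(1+s)}, \tag{3.3}
$$
where $B$ is the cardinal B-spline.

For (i), take $x_d+w_M$ with $2^{Md}$ comparable to a small multiple of $N$. Then apply Lemmas 2.1, 2.3 and 2.4, together with (2.2).

For (ii), take $M$ large and $k=\lceil sM\rceil$ in Lemma 3.1, and let
$$
T=\{x\in\overline\Omega:\operatorname{dist}((x',u(x)),Z)\le h\}.
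$$
Expand $x_d+w_M$ by (3.3). Obtain $U$ by deleting the terms with $j>k$ whose supports miss $T$. On $T$, the functions $U$ and $x_d+w_M$ have the same values and gradients. In particular $U=g$ on $\partial\Omega$. On all of $\overline\Omega$ we have $|\nabla U-\nabla u|\le CK^{-s}$, so $\partial_dU\ge c$ for large $M$.

We claim that $\omega(x)\ne0$ implies $x\in T$. Put $t=U(x)$, so that $(x',t)\in Z$. The point $\tilde x$ on the same vertical line with $u(\tilde x)=t$ lies in $T$. Hence
$$|U(\tilde x)-U(x)|=|U(\tilde x)-u(\tilde x)|\le Ch^{1+s}.$$
It follows that $|u(x)-t|\le C|x-\tilde x|\le Ch^{1+s}\le h$, which proves the claim. Now (3.1) and (3.2) give $\mathcal E(\Psi(x',U))\le Ch^{2s}$.

The map $x\mapsto(x',u(x))$ is bi-Lipschitz. By Lemma 3.1(iii), at most $CMK2^{j(d-1)}$ terms of level $j$ in $U$ have support meeting $\overline\Omega$. Apply Lemma 2.4 to each level and sum the widths, which form a geometric series. The squared width of $\Psi(x',U)$ is at most
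$$
C(MKh^{1-d}+M^2h^{-1})\le CMh^{-(d-1+s)}.
$$
Choose $h$ comparable to a large multiple of $(\log N/N)^{1/(d-1+s)}$ and apply Lemma 2.3. $\square$

### 3.2 Lower bounds

Fix $\sigma_0\in\mathcal A^s$ and a nonzero, nonnegative, radial function $\psi\in C_c^\infty(\{|y|<\frac12\})$. Let
$$
\sigma=\sigma_0+\delta\sum_{j\ge0}2^{-js}\sum_{Q\in\mathcal Q_j}\xi_Q\psi_Q,\qquad\psi_Q(x)=\psi(2^j(x-z_Q)), \tag{3.4}
$$
where the $\xi_Q$ are independent and uniform on $[-1,1]$. Since $s\notin\mathbb N$, we have $\|\sigma-\sigma_0\|_{C^s}\le C\delta$. We fix $\delta>0$ so small that all realizations lie in $\mathcal A^s$ and satisfy $\sigma\ge c_0$ and $\partial_du\ge c_0$ for a deterministic $c_0\in(0,1]$. Constants may depend on $\delta$.

The key estimate says that a fixed direction field is very unlikely to match $\nu$ on any measure that is spread over many cubes.

**Lemma 3.3.** *There are $R,c>0$ such that the following holds for all small $h=2^{-j}$. Let $e$ be a deterministic Borel field of unit vectors. Let $\mu$ be a deterministic, absolutely continuous measure of mass $m$ on $\Omega_h=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge Rh\}$, with $\mu(Q)\le b$ for all $Q\in\mathcal Q_j$. Then*
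$$
\mathbb P\Big(\int|\nu-e|^2d\mu\le c\,m\,h^{2s}\Big)\le\exp(-cm/b).
$$

*Proof.* Condition on all generations other than $j$, and write $\xi=(\xi_Q)_{Q\in\mathcal Q_j}$.

Suppose $\phi\in H_0^1(\Omega)$ solves $\nabla\cdot(\sigma\nabla\phi)=-\nabla\cdot G$. Then $\|\nabla\phi\|_{L^2}\le C\|G\|_{L^2}$. If the tripled cube $3Q$ lies in $\Omega$, the rescaled interior Schauder estimate gives
$$
\sup_Q|\nabla\phi|\le C\big(h^{-d/2}\|\nabla\phi\|_{L^2(3Q)}+\|G\|_{*,3Q}\big),\qquad\|G\|_{*}=\|G\|_\infty+h^\varsigma[G]_{C^\varsigma}. \tag{3.5}
$$

**Step 1: Lipschitz dependence on $\xi$.** Take $\phi=u_\xi-u_{\xi'}$, for which $G=(\sigma_\xi-\sigma_{\xi'})\nabla u_{\xi'}$. With $|\xi-\xi'|$ the Euclidean distance,
$$\|G\|_{L^2}\le Ch^{s+d/2}|\xi-\xi'|,\qquad\|G\|_{*,3Q}\le Ch^s\max_{Q'\subset3Q}|\xi_{Q'}-\xi'_{Q'}|.$$
Squaring (3.5) and summing yields
$$
\sum_{Q\cap\Omega_h\ne\emptyset}\sup_Q|\nu_\xi-\nu_{\xi'}|^2\le Ch^{2s}|\xi-\xi'|^2. \tag{3.6}
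$$

**Step 2: Fluctuation at each point.** We show that
$$
\mathbb E|\nu_\xi(x)-e(x)|\ge ch^s\qquad(x\in\Omega_h). \tag{3.7}
$$
Let $q$ be the gradient at $x$ of the potential for $\xi=0$. By (2.1), $|\nabla u_\xi(x)-q|\le Ch^\varsigma$ for every $\xi$. Choose $Q\in\mathcal Q_j$, independently of $\xi$, so that $y=(x-z_Q)/h$ satisfies $1\le|y|\le C(d)$ and makes an angle in $[\pi/6,\pi/3]$ with $q$.

Obtain $\xi'$ from $\xi$ by reversing the sign of $\xi_Q$. Then $\sigma_\xi-\sigma_{\xi'}=A\psi_Q$ with $A=2\delta\xi_Qh^s$. Let $\Gamma$ be the Newtonian potential with $\Delta\Gamma=\psi$, let $\bar\sigma=\sigma_\xi(x)$, and put
$$
\phi_0(X)=-\frac{Ah}{\bar\sigma}\;q\cdot(\nabla\Gamma)\Big(\frac{X-z_Q}h\Big).
$$
Thus $\bar\sigma\Delta\phi_0=-\nabla\cdot(A\psi_Qq)$. Since $\psi$ is radial,
$$D^2\Gamma(y)=c_\psi|y|^{-d}\Big(I-d\,\frac{y\otimes y}{|y|^2}\Big)\qquad(|y|\ge\tfrac12),$$
with $c_\psi>0$. By the choice of $y$, the component of $\nabla\phi_0(x)$ orthogonal to $q$ has length at least $c|A|$.

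For large $\rho$, let $\chi$ be a standard cutoff that equals one on $\{|X-z_Q|\le\rho h\}$ and is supported in $\{|X-z_Q|\le2\rho h\}$. The latter ball lies in $\Omega$ if $R$ is large in terms of $\rho$. The function $u_\xi-u_{\xi'}-\chi\phi_0\in H^1_0(\Omega)$ solves the equation above with coefficient $\sigma_\xi$ and
$$
G=A\psi_Q(\nabla u_{\xi'}-q)+(\sigma_\xi-\bar\sigma)\nabla(\chi\phi_0)-\bar\sigma\nabla((1-\chi)\phi_0).
$$
The first two terms are supported in the larger ball, and their norms $\|\cdot\|_*$ are at most $C_\rho|A|h^\varsigma$. The third vanishes in the smaller ball. Its $L^2$ norm is at most $C|A|h^{d/2}\rho^{-d/2}$, by the decay of $\nabla\Gamma$ and $D^2\Gamma$. Applying (3.5) on a cube containing $x$ gives
$$
|\nabla u_\xi(x)-\nabla u_{\xi'}(x)-\nabla\phi_0(x)|\le|A|\big(C\rho^{-d/2}+C_\rho h^\varsigma\big).
$$
On the segment between $\nabla u_\xi(x)$ and $\nabla u_{\xi'}(x)$, the derivative of $z\mapsto z/|z|$ equals $|q|^{-1}$ times the projection onto $q^\perp$, up to $O(h^\varsigma)$. Fix $\rho$ large and then take $h$ small. We obtain $|\nu_\xi(x)-\nu_{\xi'}(x)|\ge c|A|$. Since $\xi$ and $\xi'$ have the same law, the triangle inequality gives (3.7).

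**Step 3: Concentration.** Let $f(\xi)=\int|\nu_\xi-e|\,d\mu$. By (3.7), $\mathbb Ef\ge cmh^s$. By (3.6) and $\sum_Q\mu(Q)^2\le bm$, the Lipschitz constant of $f$ is at most $Ch^s\sqrt{bm}$.

The law of $\xi$ is a $1$-Lipschitz image of the standard Gaussian measure. Gaussian concentration therefore gives
$$
\mathbb P\big(f\le\tfrac12\mathbb Ef\big)\le\exp\Big(-\frac{(\mathbb Ef)^2}{8\operatorname{Lip}(f)^2}\Big)\le\exp(-cm/b).
$$
Finally, $\int|\nu-e|^2d\mu\ge f^2/m$. All constants are uniform in the conditioning. $\square$

**Proposition 3.2.** *Almost surely, for all large $N$, every $v\in\mathcal N_N$ satisfies*
$$
\mathcal E(v)\ge c\,(N\log N)^{-\alpha}. \tag{3.8}
$$
*Moreover, if $\tau\in[N^{-1},1]$ and $m=|\{x\in\Omega:|\nabla v|\ge\tau\}|\ge N^{-1/d}$, then*
$$
\mathcal E(v)\ge c\,\tau\,m^{1+2s/d}\,(N\log N)^{-2s/d}. \tag{3.9}
$$

*Proof.* The loss is Lipschitz on $C^1(\overline\Omega)$, and $N^{-2-2s}$ is negligible compared with both bounds. Passing to a nearest element of $\mathcal N_N^0$ and replacing $\tau$ by a dyadic number in $[\tau/4,\tau/2]$ can only increase $m$. It therefore suffices to treat $v\in\mathcal N_N^0$ and dyadic $\tau\in[1/(4N),1]$. Let $C_1$ be a large constant.

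*Proof of (3.9).* Let $h$ be the largest dyadic number with $mh^{-d}\ge C_1N\log N$. Then $h=o(m)$. Hence Lebesgue measure on $\{|\nabla v|\ge\tau\}\cap\Omega_h$ has mass at least $m/2$. Apply Lemma 3.3 to this measure, with $b=h^d$ and $e=\nu_v$. Outside an event of probability $\exp(-cC_1N\log N)$,
$$\mathcal E(v)\ge\mathcal D(v)\ge c\tau mh^{2s}.$$
For large $C_1$, a union bound over $v$ and $\tau$ and the Borel–Cantelli lemma give (3.9).

*Proof of (3.8).* Let $h$ be the largest dyadic number with $h^{-(d-1+s_0)}\ge C_1N\log N$. Choose a dyadic $\ell\in[h^{s_0},2h^{s_0})$. Partition $\Omega$ into the vertical segments $S=\{x'\}\times[i\ell,(i+1)\ell)$, and put $V(S)=\int_S|\nabla v|\,dx_d$. Define
$$
d\mu_v=\min\{1,\ell/V(S_x)\}\,|\nabla v|\,\mathbf 1_{\Omega_h}\,dx,
$$
where $S_x$ is the segment through $x$. This measure is deterministic, and $\mu_v(Q)\le\ell h^{d-1}$ for every dyadic cube of side $h$.

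Apply Lemma 3.3, a union bound and the Borel–Cantelli lemma as before. Almost surely, for large $N$, we have $\mathcal E(v)\ge ch^{2s}$ for all $v\in\mathcal N_N^0$ with $\mu_v(\Omega)\ge c_0/16$.

It remains to show that $\mathcal E(v)\le\epsilon h^{2s}$, for a small fixed $\epsilon$, forces $\mu_v(\Omega)\ge c_0/16$. Lemma 2.1 gives $\|v-u\|_{L^1}\le C\sqrt\epsilon\,\ell$. Since $\partial_du\ge c_0$, we have $\int_S|u-t|\,dx_d\ge c_0\ell^2/4$ for every constant $t$. Thus
$$V(S)\le c_0\ell/8\quad\Longrightarrow\quad\int_S|u-v|\,dx_d\ge c_0\ell^2/8.$$
For small $\epsilon$, these segments occupy volume at most $1/4$. For large $N$, so do the segments not contained in $\Omega_h$. On every other segment, the density of $\mu_v$ has integral at least $c_0\ell/8$. Hence $\mu_v(\Omega)\ge c_0/16$. $\square$

We can now state the main result.

**Theorem 3.1.** *Let $\Omega=(0,1)^d$, $d\ge2$, $g=x_d$, $\gamma>1$, and let $\mathcal N_N$ be as in Section 2.2. Let $s>0$ be noninteger, and let $\sigma$ be given by (3.4) with $\sigma_0\in\mathcal A^s$ and $\delta>0$ small. Almost surely the following hold.*

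(i) *With $\alpha=2s/(d-1+\min(s,1))$, for all large $N$,*
$$
c\,(N\log N)^{-\alpha}\le\min_{\mathcal N_N}\mathcal E\le C\,(N/\log N)^{-\alpha}.
$$

(ii) *Let $s<1$ and $0<\eta<\alpha-2s/d$. For all large $N$, every $v\in\mathcal N_N$ with $\mathcal E(v)\le N^{-2s/d-\eta}$ satisfies*
$$
\sigma[v]\ge(\min a)\,N^{\eta/3}\quad\text{outside a set of measure at most }N^{-\eta/3}.
$$
*In particular, every well trained sequence satisfies $v_N\to u$ in $L^1(\Omega)$ and $\sigma[v_N]\to\infty$ in measure.*

(iii) *If $s>1$, there are $v_N\in\mathcal N_N$ with $\mathcal E(v_N)\le CN^{-\alpha}$ and $\|\sigma[v_N]-\sigma\|_{L^\infty(\Omega)}\le CN^{-s/d}$ for all large $N$.*

*Proof.* Parts (i) and (iii) follow from Propositions 3.1 and 3.2.

For (ii), note that
$$\eta<\alpha-\frac{2s}d=\frac{2s(1-s)}{d(d-1+s)}<\frac1d.$$
Suppose $|\{|\nabla v|\ge N^{-\eta/3}\}|\ge N^{-\eta/3}$. Then (3.9) gives
$$
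\mathcal E(v)\ge cN^{-(2+2s/d)\eta/3}(N\log N)^{-2s/d}.
$$
Since $2+2s/d<3$, this exceeds $N^{-2s/d-\eta}$ for large $N$, a contradiction. Well trained sequences satisfy the hypothesis of (ii) by (i), since $\alpha<1$. They converge in $L^1$ by Lemma 2.1. $\square$

## 4 An example and discussions

Theorem 3.1(ii) does not assume the regularity $u\in W^{2,1}(\Omega)$ used in [7]. We now show that this regularity does not prevent blow-up. The example uses smooth versions of the neutral coated spheres of Hashin and Shtrikman [5], placed sparsely as in a lacunary wavelet series [6].

**Theorem 4.1.** *Let $\Omega$, $g$, $\gamma$ and $\mathcal N_N$ be as in Theorem 3.1. Let $\frac12<s<1$, $1\le p<2$ and $\epsilon>0$. There are $\sigma\in\mathcal A^s$ and a measurable set $G\subset\Omega$ such that*
$$
\|\sigma-1\|_{C^s}\le\epsilon,\qquad u\in W^{2,p}(\Omega),\qquad|G|\ge1-\epsilon,\qquad\sigma=1\text{ on }G,
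$$
*and every well trained sequence satisfies $\mathcal E(v_N)\to0$ and $\sigma[v_N]\to\infty$ in measure on $G$.*

*Proof.* Choose $\beta\in(p(1-s),2(1-s))$ and put $r=s+\beta/2$. Then $0<\beta<r<1$, and therefore
$$
\alpha_2:=\frac{2r}{d-\beta}<\alpha_1:=\frac{2r}{d-1-\beta+r}<2.
$$

**Step 1: The conductivity.** Let $f(t)=(1-4t^2)_+^4$ and $B(y)=y_df(|y|)$. This $B$ is a compactly supported quadratic network. For small $|A|$, set
$$
\Sigma_A(y)=\exp\int_{|y|}^{1/2}\frac{A\,(tf''+(d+1)f')}{1+A(f+tf')}\,dt .
$$
With $t=|y|$, we have
$$\Delta B=y_d\Big(f''+\frac{d+1}tf'\Big),\qquad\frac yt\cdot\nabla(y_d+AB)=\frac{y_d}t\,\big(1+A(f+tf')\big).$$
Hence $\nabla\cdot(\Sigma_A\nabla(y_d+AB))=0$ in $\mathbb R^d$. Also $\Sigma_A=1$ for $|y|\ge\frac12$, and $\|\Sigma_A-1\|_{W^{1,\infty}}\le C|A|$.

Give the dyadic cubes independent marks $\xi_Q\in\{0,\pm1\}$. For $Q\in\mathcal Q_j$, each of the values $\pm1$ has probability $\theta_j/2$, where $\theta_j=\delta2^{-j\beta}$. Call $Q$ *free* if all its strict ancestors have mark zero, and *active* if it is free and $\xi_Q\ne0$. Active cubes have disjoint interiors.

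On an active $Q\in\mathcal Q_j$, with $A=\delta\xi_Q2^{-js}$, set
$$
\sigma=\Sigma_A(2^j(x-z_Q)),\qquad u=x_d+A2^{-j}B(2^j(x-z_Q)).
$$
On the complement $G$ of the active cubes in $\Omega$, set $\sigma=1$ and $u=x_d$. The truncations to finitely many generations solve (1.1) and converge in $C^0\times C^1$, so $(\sigma,u)$ solves (1.1). Disjointness gives $\|\sigma-1\|_{C^s}+\|\nabla u-e_d\|_\infty\le C\delta$. Thus $\sigma\in\mathcal A^s$ for small $\delta$.

The expected sum of $\int_Q|D^2u|^p$ over the active cubes is at most $C\sum_j\theta_j2^{jp(1-s)}<\infty$. Hence $u\in W^{2,p}(\Omega)$ almost surely. Also $\mathbb E|\Omega\setminus G|\le C\delta$, so $|G|\ge1-\epsilon$ with positive probability if $\delta$ is small. It suffices to prove the remaining assertions almost surely.

**Step 2: An upper bound.** Apply Lemma 3.1 with $k=\lceil rM\rceil$. Obtain $U$ from $u$ by keeping only the terms of the active cubes that have generation at most $M$ and meet $Z$. Since $\beta<d-1$, the expected number of terms kept is at most
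$$
C\sum_{j\le M}\theta_jMK2^{j(d-1)}\le CMh^{-(d-1-\beta+r)}.
$$
We have $\nabla U=\nabla u$ outside the discarded cubes. On a discarded cube, $U=x_d$ and $\omega=\partial_t\Psi(x)$. This vanishes if the cube has generation at most $M$. Since $\int_\Omega\partial_t\Psi=1$,
$$
\mathbb E\int_\Omega\omega|\nabla U-\nabla u|^2dx\le C\sum_{j>M}2^{-2js}\theta_j\le Ch^{2r}.
$$
By Markov's inequality and the Borel–Cantelli lemma, both quantities are almost surely at most $M^2$ times these bounds for all large $M$.

By Lemma 2.4, applied to each generation, the squared width of $\Psi(x',U)$ is at most $CM^4h^{-(d-1-\beta+r)}$. Here the width of $\Psi$ is absorbed because $d-1-\beta+r>1$. Lemmas 2.3 and 3.2 now give
$$
\min_{\mathcal N_N}\mathcal E\le N^{-\alpha_1+o(1)}. \tag{4.1}
$$

**Step 3: A lower bound.** Fix $\tau\in(0,1)$. We show that almost surely, for large $N$ and all $v\in\mathcal N_N$,
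$$
|G\cap\{|\nabla v|\ge2\tau\}|\ge2\tau\quad\Longrightarrow\quad\mathcal E(v)\ge c_\tau(N\log^2N)^{-\alpha_2}. \tag{4.2}
$$
By Lemma 2.2, it suffices to treat $v\in\mathcal N_N^0$ with $|G\cap E|\ge2\tau$, where $E=\{|\nabla v|\ge\tau\}$.

Choose a dyadic subcube of $[-\frac12,\frac12]^d$, of side $2^{-n}$, on which $|\partial_1B|\ge c$. Let $O_j$ be the union of its rescaled copies in the cubes of $\mathcal Q_j$. Membership in $O_j$ depends only on the binary digits $j+1,\dots,j+n$ of the coordinates. Hence $O_j,O_{j+n},O_{j+2n},\dots$ are independent under Lebesgue measure. The first $J=J(\tau)$ of them cover $\Omega$ up to a set of measure $\tau$.

Let $j_N$ be the least integer with $2^{j_N(d-\beta)}\ge N\log^2N$, and put $m_Q=|E\cap O_j\cap Q|/|Q|$ for $Q\in\mathcal Q_j$. The free cubes of each generation cover $G$. So if $|G\cap E|\ge2\tau$, some $j\in[j_N,j_N+Jn]$ satisfies
$$
\sum_{Q\in\mathcal Q_j\text{ free}}m_Q\ge2^{jd}\tau/J. \tag{4.3}
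$$

Now fix $v\in\mathcal N_N^0$ and $j$ in this range, and condition on the generations before $j$. These determine the free cubes and whether (4.3) holds. Suppose it does. For a free $Q\in\mathcal Q_j$, the two normals $\nu$ that correspond to $\xi_Q=\pm1$ differ by at least $c2^{-js}$ on $O_j\cap Q$. Thus one sign, which can be chosen in advance, gives
$$
\int_{E\cap Q}|\nu_v-\nu|^2dx\ge c\,2^{-2js}2^{-jd}m_Q .
$$
Let $Y$ be the sum of $m_Q$ over the free cubes that receive this sign. It is a sum of independent variables with values in $[0,1]$, and
$$\mathbb EY\ge c_\tau2^{j(d-\beta)}\ge c_\tau N\log^2N.$$
Chernoff's bound gives $\mathbb P(Y\le\frac12\mathbb EY)\le\exp(-\mathbb EY/8)$. Outside this event,
$$\mathcal E(v)\ge c\tau2^{-2js-jd}\,Y\ge c_\tau2^{-2jr}.$$
A union bound over $v$ and $j$ and the Borel–Cantelli lemma prove (4.2).

Since $\alpha_2<\alpha_1<2$, (4.1) shows that a well trained sequence violates the conclusion of (4.2) for all large $N$. Letting $\tau$ run through $1/2,1/3,\dots$ proves that $|\nabla v_N|\to0$ in measure on $G$. $\square$

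**Remark 4.1 (sampled loss).** The blow-up persists for the Monte Carlo loss $\widehat{\mathcal L}$ of [7], given polynomially many samples. The integrands are bounded by $N^C$ on $\mathcal N_N$. Use at least $N^{C'}$ independent uniform points in $\Omega$ and as many on $\partial\Omega$, with $C'$ large. Hoeffding's inequality and Lemma 2.2 then give $\sup_{\mathcal N_N}|\mathcal L-\widehat{\mathcal L}|\le N^{-2}/2$ with probability at least $1-e^{-N}$ for large $N$. Thus the global minimizers of $\widehat{\mathcal L}$ are almost surely well trained.

**Remark 4.2 (a remedy).** A vanishing Dirichlet penalty, of the kind studied in [15], restores convergence for every $\sigma\in\mathcal A^s$ by a standard argument. Let $v_N$ minimize $\mathcal L(v)+\epsilon_N\|\nabla v\|_{L^2}^2$ over $\mathcal N_N$, where $\epsilon_N\to0$ and $\epsilon_NN^{2s/d}\to\infty$. Comparison with the network of Proposition 3.1(i) gives $\mathcal E(v_N)\to0$ and $\limsup\|\nabla v_N\|_{L^2}\le\|\nabla u\|_{L^2}$. By Lemma 2.1, $\nabla v_N\to\nabla u$ weakly in $L^2$, and hence strongly. So $\sigma[v_N]\to\sigma$ in measure.

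**Remark 4.3 (scope).** The theorems concern the loss (1.2), which is the one analyzed in [7]. The experiments there use a fixed Huber smoothing, which penalizes flat regions and is not covered. The results are asymptotic and make no claim about a local optimizer applied to a small network. For $s>1$, we prove that good rate-optimal networks exist, not that every minimizer recovers $\sigma$.

## 5 Conclusion

For random Hölder conductivities on the cube with a linear voltage, we have determined the best least gradient loss attainable by tanh networks with $N$ parameters, up to logarithms. The exponent changes form at $s=1$. Below this value, any gain of a power of $N$ over $N^{-2s/d}$ makes the computed conductivity diverge, and global minimizers achieve such a gain. Divergence on most of the domain also occurs with $W^{2,p}$ potentials, $p<2$. It remains open what happens at $s=1$, and whether all global minimizers recover the conductivity when $s>1$.
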